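# A Fourth-Order Duality Gap for Federated Learning with Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2022) handle class imbalance in Federated Learning (FL) by keeping every client's loss within $\epsilon$ of the average. Their bound on the duality gap is $(2\|\lambda^*\|_1+1)L\xi$, where $\xi$ is the approximation error of the model class and $\lambda^*$ is an optimal multiplier. Later bounds in constrained learning are also linear in $\xi$. We show that the gap is much smaller when the model has a trainable output bias, as standard networks do.

For the cross-entropy loss, the gap is at most $\min\{\xi^2/8,\ \xi^4/(64\kappa)\}$ as soon as the Bayes predictor is approximated within $\xi$. The constant $\kappa$ does not depend on the model class, and the bound is tight up to a factor of 200. For general convex margin losses, with no assumption on the Bayes predictor, we prove the sharp bound $L\xi$. Both results hold for every $\epsilon\ge0$, without strict feasibility or non-atomic data. For sufficiently accurate model classes, three calls to an FL solver, each followed by a fit of the bias, give one exactly feasible model with fourth-order suboptimality, up to the solver's error.

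## 1 Introduction

In FL, a class that is rare overall can make up most of one client's data, and minimizing the average loss then serves that client poorly. Shen et al. (2022) address this with a constrained formulation, which their algorithm CLIMB solves through its Lagrangian dual. The problem is not convex, so the approach depends on the primal value $P^*_\epsilon$ being close to the dual value $D^*_\epsilon$.

Their main theorem considers an $L$-Lipschitz bounded loss, non-atomic data, and a model class that approximates a convex class $\hat{\mathcal H}$ uniformly within $\xi$. If the problem over $\hat{\mathcal H}$ is feasible at tolerance $\epsilon-2L\xi$, with optimal multiplier $\lambda^*_{\epsilon-2L\xi}$, it asserts that
$$P^*_\epsilon-D^*_\epsilon\le(2\|\lambda^*_{\epsilon-2L\xi}\|_1+1)L\xi. \tag{1}$$
As we show in Section 3, convexity alone does not imply (1). The proof needs $\hat{\mathcal H}$ to be *decomposable*: if it contains $\phi$ and $\phi'$, then it contains $1_A\phi+1_{A^c}\phi'$ for every measurable $A$. We treat both readings of the hypothesis.

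We use one property of the model, namely that a constant vector can be added to its output. This has two consequences. First, the non-convex constraints can be replaced exactly by a convex robust objective. Second, the excess cross-entropy of the model class becomes a concave function of the class prior, whatever the architecture.

**Contribution.** For model classes with a free output bias, we prove the following.

1. **Fourth-Order Duality Gap:** For cross-entropy, the gap is controlled by the square of the excess risk. This replaces the order $\xi$ in (1) by $\xi^4$ (Theorem 3.2), and we give a matching lower bound (Theorem 4.1).
2. **A Bound without Multipliers:** For margin losses the gap is at most $L\xi$ (Theorem 3.1), and the constant is optimal.
3. **Primal Recovery:** For accurate model classes, a variant of CLIMB returns an exactly feasible, near-optimal model after three solver calls. Unmodified Lagrangian minimizers violate the constraints by only $O(\xi^2)$ (Theorem 3.3).

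## 2 Related Works

**Duality in Constrained Learning.** The bound (1) follows the approach of Chamon et al. (2023). Barthakur & Chamon (2025) extend that approach to equality constraints, and Boero et al. (2026) extend it to pointwise constraints. These bounds all contain the approximation error multiplied by the size of a multiplier. For smooth, strongly convex functional problems, Elenter et al. (2024) show that Lagrangian minimizers violate the constraints by $O(\sqrt\xi)$.

The role of decomposability is explicit in Kalogerias & Pougkakiotis (2022) and Rahimi et al. (2026), who obtain a zero gap for dense classes. Boero et al. (2025) close the gap by passing to an augmented Lagrangian, whose primal step is no longer a weighted FL problem.

**Bias Adjustment and Class Priors.** A change of class prior shifts the Bayes logits by a constant (Saerens et al., 2002; Menon et al., 2021). Wei et al. (2023) use such shifts to optimize a robust objective, with an error term linear in the error of the estimated posterior. Choi & Seo (2025) alternate training with updates of an adversarial prior. Minimax FL is due to Mohri et al. (2019), and Papadaki et al. (2022) relate client weights to group weights.

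**Comparison with Previous Works.** The duality bounds above cover more general constraints than ours. For the problem of Shen et al. (2022), we remove the multiplier and the feasibility condition, and we determine the correct order in $\xi$. We know of no earlier bound of higher than first order for this problem.

Several of our tools are classical. Lemma A.1 is a Collatz–Wielandt argument from nonlinear Perron–Frobenius theory (Gaubert & Gunawardena, 2004). We measure curvature by a strong data processing constant (Ahlswede & Gács, 1976). Passing from quadratic growth to a second-order estimate of an optimal value is standard (Bonnans & Shapiro, 2000). The reformulation in Proposition 3.1 and the concavity in Lemma A.2 are what make these tools applicable to non-convex model classes.

## 3 Federated Learning with Loss Constraints and a Free Bias

There are $C\ge2$ classes and $N$ clients. As in Shen et al. (2022), the law $Q_c$ of the input given label $c$ is common to all clients, and client $i$ has its own label distribution $p_i$ in the simplex $\Delta$. We assume that $\pi=\frac1N\sum_ip_i$ has smallest entry $\pi_{\min}>0$. For $w\in\Delta$ let $Q_w=\sum_cw_cQ_c$. Expectations under $Q_c$ and $Q_w$ are written $\mathbb E_c$ and $\mathbb E_w$. Vector inequalities are coordinatewise.

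A predictor is a map $\phi:\mathcal X\to\mathbb R^C$ that is integrable under every $Q_c$. The model class $\mathcal H$ is a nonempty set of predictors. Define
$$g_c(\phi)=\mathbb E_c\,\ell(\phi(x),c),\qquad f_i=p_i\cdot g,\qquad \bar f=\pi\cdot g .$$
For $\epsilon\ge0$, the constrained FL problem is
$$P^*_\epsilon=\inf_{\phi\in\mathcal H}\bar f(\phi)\quad\text{s.t.}\quad f_i(\phi)-\bar f(\phi)\le\epsilon\ \text{ for all } i. \tag{CFL}$$
With $\bar\lambda=\frac1N\sum_i\lambda_i$, its Lagrangian is
$$\mathcal L(\phi,\lambda)=w(\lambda)\cdot g(\phi)-\epsilon\bar\lambda,\qquad w(\lambda)=\pi+\frac1N\sum_i\lambda_i(p_i-\pi).$$
Set $d(\lambda)=\inf_{\phi\in\mathcal H}\mathcal L(\phi,\lambda)$ and $D^*_\epsilon=\sup_{\lambda\ge0}d(\lambda)$. If a random element of $\mathcal H$ satisfies the constraints on average, then its average objective is an upper bound on $D^*_\epsilon$.

**Motivating Example.** Let $C=N=2$, let client $i$ hold class $i$, and let $Q_1,Q_2$ be uniform on disjoint intervals. For $\theta\in[0,\log3]$, the predictor $\phi_\theta$ gives logit $0$ to the wrong class. It gives the correct class logit $2\theta$ on the first interval and $\theta$ on the second. With cross-entropy and $y=\exp(-\theta)$, we have $g=(\log(1+y^2),\log(1+y))$.

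Take $\epsilon=\frac12\log\frac{15}{13}$. Feasibility means $(3y-2)(5y-1)\ge0$, that is, $y\ge2/3$. Hence $P^*_\epsilon=\frac12\log\frac{65}{27}>0.43$. Now choose $y=1/3$ with probability $3/4$ and $y=1$ otherwise. This is feasible on average, because $\frac34\log\frac65<\log\frac{15}{13}$. Therefore
$$D^*_\epsilon\le\tfrac38\log\tfrac{40}{27}+\tfrac14\log2<0.33.$$

This class is convex and its losses are bounded, so the hypotheses of (1) hold with $\hat{\mathcal H}=\mathcal H$ and every small $\xi>0$. The strictly feasible point $\theta=0$ keeps the multipliers bounded as $\xi\to0$. Thus (1) fails under convexity alone. Once an output bias is added to this model, Theorem 3.1 shows that its gap is zero.

### 3.1 Minimax Formulation

**Assumption 3.1** *The loss is nonnegative and $L$-Lipschitz in its first argument for a seminorm $\|\cdot\|$. Moreover, $\ell(z,c)$ is a nondecreasing function of the differences $z_k-z_c$, $k\ne c$, and tends to infinity with their maximum.*

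The cross-entropy, focal and multiclass hinge losses qualify. For cross-entropy, $\ell(z,c)=\log\sum_k\exp(z_k-z_c)$, we always take $\|z\|=\max_kz_k-\min_kz_k\le\sqrt2\|z\|_2$, for which $L=1$.

**Assumption 3.2 (Free Bias)** *If $\phi\in\mathcal H$ and $b\in\mathbb R^C$, then $\phi+b\in\mathcal H$.*

Define
$$R(w)=\min\{\epsilon\bar\lambda:\lambda\ge0,\ w(\lambda)=w\},\qquad W=\{w\in\Delta:R(w)<\infty\},$$
$$\Psi(u)=\max_{w\in W}\,[w\cdot u-R(w)].$$
The function $R$ is nonnegative, polyhedral and convex, and $W$ is a polytope containing $\pi$.

**Proposition 3.1** *Under Assumptions 3.1 and 3.2, (CFL) is feasible, the dual optimum is attained, and*
$$P^*_\epsilon=\inf_{u\in g(\mathcal H)}\Psi(u),\qquad D^*_\epsilon=\max_{w\in W}\inf_{\phi\in\mathcal H}[w\cdot g(\phi)-R(w)]=\inf_{u\in\operatorname{conv}g(\mathcal H)}\Psi(u). \tag{2}$$

### 3.2 Algorithm Construction

We keep the primal step of CLIMB and replace its dual gradient step by a fit of the bias.

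> **Algorithm 1** CLIMB with bias fitting
>
> Set $\lambda^1=0$. For $t=1,\dots,T$:
>
> 1. **Primal Update:** Find $\phi^t\in\mathcal H$ with $\mathcal L(\phi^t,\lambda^t)\le d(\lambda^t)+\delta$.
> 2. **Bias and Dual Update:** Find a KKT pair $(b^t,\lambda^{t+1})$ of (CFL) restricted to $\{\phi^t+b:b\in\mathbb R^C\}$.
>
> **Output:** $\phi^T+b^T$.

Step 1 is the oracle assumed by Shen et al. (2022), an FL problem with client weights $1+\lambda_i-\bar\lambda$. Step 2 has only $C$ primal variables. A KKT pair is a feasible $b$ and a $\lambda\ge0$ that satisfy complementary slackness and $\nabla_b\mathcal L(\phi^t+b,\lambda)=0$.

**Remark 3.1** For cross-entropy, a KKT pair exists, and every KKT pair solves the bias problem globally (Lemma A.5). Our guarantee counts calls to Step 1. We do not analyze the communication cost or the privacy of Step 2.

### 3.3 Theoretical Guarantees

We weaken uniform approximation to approximation in mean square. The proofs are in Appendix A.

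**Assumption 3.3** *There are a class of predictors $\hat{\mathcal H}\supseteq\mathcal H$ and a constant $\xi\ge0$ such that every $\hat\phi\in\hat{\mathcal H}$ has some $\phi\in\mathcal H$ with $\max_c\mathbb E_c\|\hat\phi-\phi\|^2\le\xi^2$.*

**Theorem 3.1 (Duality Gap without Multipliers)** *Let Assumptions 3.1–3.3 hold. Suppose either that (a) $\ell(\cdot,c)$ and $\hat{\mathcal H}$ are convex, or that (b) $\hat{\mathcal H}$ is decomposable and the $Q_c$ are non-atomic. Then, for every $\epsilon\ge0$,*
$$P^*_\epsilon-D^*_\epsilon\le L\xi .$$

For the rest of this section the loss is cross-entropy. Under a prior $w$, let $s^w(x)$ be the posterior of the label. Let $h(w)$ be the Bayes risk, which is the conditional entropy of the label given the input. A *Bayes predictor* is one whose softmax is $s^w$ for some $w>0$. Define the excess risks
$$r_\phi(w)=\inf_b\,w\cdot g(\phi+b)-h(w)\ge0,\qquad r(w)=\inf_{\phi\in\mathcal H}r_\phi(w),\qquad \mathcal E=\inf_{\phi\in\mathcal H}\sup_{w\in\Delta}r_\phi(w).$$

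The *overlap* $\gamma$ is the largest number in $[0,1]$ such that
$$\mathrm{KL}(Q_v\|Q_w)\le(1-\gamma)\,\mathrm{KL}(v\|w)\qquad\text{for all }v,w\in\Delta\text{ with } w>0 .$$
It is at least $1-\max_{c,k}\mathrm{TV}(Q_c,Q_k)$ (Del Moral et al., 2003), so it is positive whenever no two classes are perfectly separable.

Let $F=h-R$ and $F^*=\max_WF$. If $\gamma>0$, the maximizer $w^*$ is unique and positive (Lemma A.3). Put
$$\omega=\min_cw^*_c,\qquad\kappa=\gamma\omega .$$
Neither $\gamma$ nor $\omega$ depends on $\mathcal H$. If $\gamma=0$, we set $\kappa=0$ and read division by $\kappa$ as $+\infty$.

**Theorem 3.2 (Fourth-Order Duality Gap)** *For cross-entropy, under Assumption 3.2 and for every $\epsilon\ge0$,*
$$P^*_\epsilon-D^*_\epsilon\le\min\{\mathcal E,\ \mathcal E^2/\kappa\}. \tag{3}$$
*Suppose also that Assumption 3.3 holds with a class $\hat{\mathcal H}$ that is decomposable or contains a Bayes predictor. Then $\mathcal E\le\xi^2/8$, and hence*
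$$P^*_\epsilon-D^*_\epsilon\le\min\Big\{\frac{\xi^2}{8},\ \frac{\xi^4}{64\kappa}\Big\}. \tag{4}$$

One may take $\hat{\mathcal H}$ to be $\mathcal H$ together with one Bayes predictor, so (4) requires approximating only a single function. For example, suppose networks of width $n$ approximate it with $\xi=O(n^{-1/2})$. When $\gamma>0$, the gap is then $O(n^{-2})$, whereas a linear bound gives $O(n^{-1/2})$.

**Theorem 3.3 (Convergence)** *For cross-entropy, let Assumption 3.2 hold and let $\gamma>0$.*

*(a) If $\mathcal E+\delta\le\kappa\pi_{\min}/8$, then for every $T\ge3$ the output of Algorithm 1 is feasible for (CFL), and*
$$\bar f(\phi^T+b^T)\le D^*_\epsilon+\delta+20(\mathcal E+\delta)^2/\kappa .$$

*(b) If $\mathcal E\le\kappa/8$ and $\lambda$ is dual optimal, then every minimizer $\phi\in\mathcal H$ of $\mathcal L(\cdot,\lambda)$ satisfies $f_i(\phi)-\bar f(\phi)\le\epsilon+3\mathcal E/\omega$ for all $i$.*

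The convergence results of Shen et al. (2022) concern dual values and averages over iterates. Theorem 3.3 concerns one deterministic model.

## 4 Worst-Case Instances

We now show that the gap bounds are tight. All instances use cross-entropy, and all approximations hold uniformly in $x$.

**Theorem 4.1** *Let $\xi,\gamma_0\in(0,1]$ and $\omega_0\in(0,1/12]$. There is an instance with four classes, non-atomic data, $\epsilon>0$, $\gamma\ge\gamma_0$ and $\omega\ge\omega_0$, in which $\mathcal H$ has a free bias, consists of bounded predictors, and approximates every bounded predictor within $\xi$, but*
$$P^*_\epsilon-D^*_\epsilon\ge\frac1{200}\min\Big\{\frac{\xi^2}{8},\ \frac{\xi^4}{64\gamma_0\omega_0}\Big\}.$$

**Proposition 4.1** *(a) For every $\xi>0$, there are instances satisfying the hypotheses of Theorem 3.1(a) whose gaps tend to $\xi$.*

*(b) Without Assumption 3.2, for every $\xi\in(0,1/5]$ there is a class that approximates every bounded predictor within $\xi$ and has gap at least $\xi/5$. The data and the tolerance do not depend on $\xi$, and $\gamma=1$.*

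### 4.1 Results Summary

| Model class | $\hat{\mathcal H}$ convex | $\hat{\mathcal H}$ convex and decomposable |
|---|---|---|
| Arbitrary | can exceed $0.1$ at $\xi=0$ | can be at least $\xi/5$ |
| Free bias | supremum exactly $\xi$ | $\min\{\xi^2/8,\ \xi^4/(64\kappa)\}$, within a factor of 200 |

Table 1: Worst-case duality gap of (CFL) for cross-entropy.

## Conclusion

For models with a trainable output bias, the duality gap of constrained FL has a bound that involves no multiplier. For cross-entropy with overlapping classes, the gap is of fourth order in the error of approximating the Bayes predictor. Both bounds are tight, and neither holds for arbitrary classes without the bias. The results concern population losses with class-conditional laws shared by all clients. We leave client-specific conditional laws open.

## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

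A. Barthakur and L. F. O. Chamon. Learning with statistical equality constraints. *NeurIPS*, 2025.

I. Boero, I. Hounie, and A. Ribeiro. AL-CoLe: Augmented Lagrangian for constrained learning. arXiv:2510.20995, 2025.

I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557, 2026.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro. Constrained learning with non-convex losses. *IEEE Transactions on Information Theory*, 2023.

H. Choi and D. Seo. Deep minimax classifiers for imbalanced datasets with a small number of minority samples. arXiv:2502.16948, 2025.

P. Del Moral, M. Ledoux, and L. Miclo. On contraction properties of Markov kernels. *Probability Theory and Related Fields*, 2003.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1951.

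J. Elenter, L. F. O. Chamon, and A. Ribeiro. Near-optimal solutions of constrained learning problems. *ICLR*, 2024.

S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS*, 2004.

D. Kalogerias and S. Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming. arXiv:2206.11948, 2022.

A. K. Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

A. Papadaki et al. Minimax demographic group fairness in federated learning. arXiv:2201.08304, 2022.

H. Rahimi, S. Pougkakiotis, and D. Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 2002.

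Z. Shen, J. Cervino, H. Hassani, and A. Ribeiro. An agnostic approach to federated learning with class imbalance. *ICLR*, 2022.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

J. Wei, H. Narasimhan, E. Amid, W.-S. Chu, Y. Liu, and A. Kumar. Distributionally robust post-hoc classifiers under prior shifts. *ICLR*, 2023.

## A Proofs

### A.1 Proof of Proposition 3.1

**Lemma A.1** *Under Assumption 3.1, for every predictor $\phi$ and every $u\ge g(\phi)$, there are $b\in\mathbb R^C$ and $t\le0$ with $g(\phi+b)=u+t\mathbf 1$.*

*Proof.* The map $b\mapsto g(\phi+b)$ is continuous and invariant under adding multiples of $\mathbf 1$ to $b$. Normalize $\sum_cb_c=0$. If normalized biases $b^n$ tend to infinity, pass to a subsequence on which the same coordinate $c$ is smallest. Then $\ell(\phi(x)+b^n,c)\to\infty$ for every $x$, so $g_c(\phi+b^n)\to\infty$ by Fatou's lemma. Thus $\max_cg_c(\phi+b)$ has compact sublevel sets on normalized biases.

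Suppose first that $\ell(z,c)$ is strictly increasing in each difference $z_k-z_c$. Let $b$ minimize $\max_c[g_c(\phi+b)-u_c]$, and let $t\le0$ be the minimum. If $g_k(\phi+b)-u_k<t$ for some $k$, decrease $b_k$ slightly. The $k$-th term stays below $t$ and every other term strictly decreases, which contradicts minimality. So all terms equal $t$.

In general, apply this argument to $\ell$ plus $1/n$ times the cross-entropy. The resulting normalized biases satisfy $g(\phi+b^n)\le u$, so a subsequence converges. The added loss tends to zero along it, and the limit has the required property. ∎

*Proof of Proposition 3.1.* Fix $\phi\in\mathcal H$ and consider the linear program
$$\min\{\pi\cdot u:\ u\ge g(\phi),\ (p_i-\pi)\cdot u\le\epsilon\text{ for all }i\}.$$
It is bounded below, and a large multiple of $\mathbf 1$ is feasible. By linear programming duality, its value is
$$\max\{w(\lambda)\cdot g(\phi)-\epsilon\bar\lambda:\ \lambda\ge0,\ w(\lambda)\ge0\}=\Psi(g(\phi)).$$

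If $\phi$ is feasible for (CFL), the choice $u=g(\phi)$ gives $\Psi(g(\phi))\le\bar f(\phi)$. Conversely, for any $\phi$, apply Lemma A.1 to an optimal $u$. Since $(p_i-\pi)\cdot\mathbf 1=0$, the predictor $\phi+b\in\mathcal H$ is feasible, and $\bar f(\phi+b)=\pi\cdot u+t\le\Psi(g(\phi))$. This proves the formula for $P^*_\epsilon$.

Suppose $w(\lambda)_c<0$, and send the bias of class $c$ to $-\infty$. Then $g_c\to\infty$, while the other class losses stay bounded by monotonicity. Hence $d(\lambda)=-\infty$. The entries of $w(\lambda)$ sum to one, so only multipliers with $w(\lambda)\in\Delta$ matter. This gives the first formula for $D^*_\epsilon$. Its objective is upper semicontinuous on the compact set $W$, so the maximum is attained.

The inner infimum is unchanged if $g(\mathcal H)$ is replaced by its convex hull. The function $w\cdot u-R(w)$ is affine in $u$, and it is concave and continuous on the compact convex set $W$. The minimax theorem (Sion, 1958) gives the second formula. ∎

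### A.2 Proof of Theorem 3.1

Let $u=\sum_ja_jg(\phi_j)$ be a finite convex combination with $\phi_j\in\mathcal H$. We first find $\hat\phi\in\hat{\mathcal H}$ with $g(\hat\phi)\le u$.

In case (a), take $\hat\phi=\sum_ja_j\phi_j$. In case (b), we use the following form of Lyapunov's theorem (Dvoretzky et al., 1951). For finitely many finite non-atomic measures, there is a measurable partition $(A_j)$ such that each measure gives $A_j$ the fraction $a_j$ of its total mass. Apply this to the measures $\ell(\phi_j(x),c)Q_c(dx)$ and take $\hat\phi=\sum_j1_{A_j}\phi_j$.

Assumption 3.3 and the Cauchy–Schwarz inequality now give $\phi\in\mathcal H$ with $g(\phi)\le u+L\xi\mathbf 1$. Since $W\subseteq\Delta$, it follows that $\Psi(g(\phi))\le\Psi(u)+L\xi$. Taking the infimum over $u$ in (2) completes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $V(\phi)$ be the value of (CFL) over $\{\phi+b:b\in\mathbb R^C\}$. This class is convex, so Theorem 3.1 applies to it with $\xi=0$. Together with (2), this gives
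$$V(\phi)=\max_W\,(F+r_\phi),\qquad P^*_\epsilon=\inf_{\phi\in\mathcal H}V(\phi),\qquad D^*_\epsilon=\max_W\,(F+r). \tag{5}$$

Let $\mu=\sum_cQ_c$ and $\varrho_c=dQ_c/d\mu\in[0,1]$. For $y\in\mathbb R_+^C$, put $|y|=\sum_cy_c$ and $\Phi(y)=\sum_cy_c\log(|y|/y_c)$. The function $\Phi$ is continuous, and $h(w)=\int\Phi((w_c\varrho_c)_c)\,d\mu$. Hence $h$ is continuous, with $0\le h\le\log C$.

A continuous upper bound on $r_\phi$ that holds for all positive priors also holds on all of $\Delta$. Indeed, for $v_t=(1-t)v+t\pi$, nonnegativity of the loss gives $(1-t)(h+r_\phi)(v)\le(h+r_\phi)(v_t)$, and we may let $t\to0$. We call this *extension to the boundary*.

For $w>0$, let $g^w_c=\mathbb E_c[-\log s^w_c]$. These numbers are finite, since they are nonnegative and $w\cdot g^w=h(w)$.

**Lemma A.2 (Concavity of the Excess Risk)** *Let $w>0$, let $b$ minimize $w\cdot g(\phi+b)$, and put $a=g(\phi+b)-g^w$. Then*
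$$a\ge0,\qquad w\cdot a=r_\phi(w),\qquad r_\phi(v)\le v\cdot a\quad\text{for all }v\in\Delta.$$
*Consequently, both $\tilde r=r_\phi$ and $\tilde r=r$ satisfy*
$$\tilde r(v)\le\max_c(v_c/w_c)\;\tilde r(w). \tag{6}$$

*Proof.* A minimizer exists by the compactness shown in Lemma A.1, and $w\cdot a=r_\phi(w)$ by definition. Let $q$ be the softmax of $\phi+b$. Stationarity in $b$ says that $\mathbb E_wq_c=w_c$. Therefore $d\tilde Q_c=(q_c/w_c)\,dQ_w$ defines a probability measure. Since $dQ_c=(s^w_c/w_c)\,dQ_w$,
$$a_c=\mathbb E_c\log(s^w_c/q_c)=\mathrm{KL}(Q_c\|\tilde Q_c)\ge0 .$$

Let $v>0$, and consider the joint laws $v_cQ_c(dx)$ and $v_c\tilde Q_c(dx)$. Their relative entropy is $v\cdot a$. Under the second law, the posterior $q^v$ is proportional to $(v_cq_c/w_c)_c$. It is thus the softmax of $\phi+b+\log(v/w)$. Conditioning on the input in the chain rule gives
$$v\cdot a\ge\mathbb E_v\mathrm{KL}(s^v\|q^v)=v\cdot g\big(\phi+b+\log(v/w)\big)-h(v)\ge r_\phi(v).$$
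This extends to the boundary. Since $a\ge0$, inequality (6) follows for $r_\phi$. Taking the infimum over $\phi$ gives it for $r$. ∎

**Lemma A.3 (Growth)** *For $w>0$ and $v\in\Delta$,*
$$\gamma\,\mathrm{KL}(v\|w)\le v\cdot g^w-h(v)\le\mathrm{KL}(v\|w). \tag{7}$$
*If $\gamma>0$, then $F$ has a unique maximizer $w^*$ on $W$, this maximizer is positive, and*
$$F(v)\le F^*-\gamma\,\mathrm{KL}(v\|w^*)\qquad\text{for all }v\in W. \tag{8}$$

*Proof.* The chain rule for the joint laws $v_cQ_c(dx)$ and $w_cQ_c(dx)$ gives
$$v\cdot g^w-h(v)=\mathbb E_v\mathrm{KL}(s^v\|s^w)=\mathrm{KL}(v\|w)-\mathrm{KL}(Q_v\|Q_w),$$
which proves (7).

Let $w^*$ be any maximizer. Take $v\in W$ such that $w_t=(1-t)w^*+tv$ is positive for $t\in(0,1)$. By (7),
$$h(w_t)=w_t\cdot g^{w_t}\ge(1-t)h(w^*)+t\,h(v)+t\gamma\,\mathrm{KL}(v\|w_t).$$
Since $R$ is convex and $F(w_t)\le F^*$, we obtain $\gamma\,\mathrm{KL}(v\|w_t)\le F^*-F(v)$. Taking $v=\pi$ and $t\to0$ shows that $w^*>0$. Every $v\in W$ is then admissible, and $t\to0$ gives (8). Uniqueness follows from (8). ∎

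**Lemma A.4** *Under the hypotheses of (4), $\mathcal E\le\xi^2/8$.*

*Proof.* Hoeffding's lemma states that $\log\sum_cs_c\exp(z_c)-s\cdot z\le\|z\|^2/8$ for $s\in\Delta$. Applied to $s=y/|y|$ with $y>0$, it gives
$$\sum_cy_c\,\ell(\log y+z,c)\le\Phi(y)+|y|\,\|z\|^2/8. \tag{9}$$

Suppose $\hat\phi\in\hat{\mathcal H}$ is a Bayes predictor, and let $\phi\in\mathcal H$ approximate it. For each $w>0$, some bias shift of $\hat\phi$ has softmax $s^w$. So (9) gives $r_\phi(w)\le\mathbb E_w\|\phi-\hat\phi\|^2/8\le\xi^2/8$, which extends to the boundary.

Suppose instead that $\hat{\mathcal H}$ is decomposable. Fix $\phi_0\in\mathcal H$ and $\eta\in(0,1)$. By Assumption 3.2 and decomposability, $\hat{\mathcal H}$ contains $\phi_0+\psi$ for every simple function $\psi$. Simple functions are dense in $L^1(\mu)$, so some $\hat\phi\in\hat{\mathcal H}$ satisfies
$$\int\|\hat\phi-\log(\varrho+\eta\mathbf 1)\|\,d\mu\le\eta.$$
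Let $\phi\in\mathcal H$ approximate $\hat\phi$, and put $z=\phi-\hat\phi$. For $w>0$, let $y_c=w_c(\varrho_c+\eta)$. Using Lipschitz continuity, $\ell\ge0$ and (9), we get
$$w\cdot g(\phi+\log w)\le\eta+\int\sum_cy_c\,\ell(\log y+z,c)\,d\mu\le\eta+\int\Phi(y)\,d\mu+(1+C\eta)\frac{\xi^2}8 .$$
The function $\Phi$ is uniformly continuous on $[0,2]^C$. Hence $\int\Phi(y)\,d\mu\to h(w)$ as $\eta\to0$, uniformly in $w$. Since $\phi$ does not depend on $w$, extension to the boundary gives $\mathcal E\le\xi^2/8+o(1)$ as $\eta\to0$. ∎

*Proof of Theorem 3.2.* By (5), $P^*_\epsilon\le F^*+\mathcal E$ and $D^*_\epsilon\ge F^*$. This proves the first bound in (3), and it settles the case $\mathcal E\ge\kappa$.

Now let $\mathcal E<\kappa$. Take any $\phi$ with $E:=r_\phi(w^*)\le\kappa$, and let $a$ be the vector of Lemma A.2 at $w^*$. Since $a\ge0$ and $w^*\cdot a=E$, we have $0\le a_c/\gamma\le E/\kappa\le1$. By (5), (8), Lemma A.2 and the Gibbs variational formula,
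$$V(\phi)-F^*\le\max_{v\in\Delta}\,[v\cdot a-\gamma\,\mathrm{KL}(v\|w^*)]=\gamma\log\sum_cw^*_c\exp(a_c/\gamma).$$
Using $\exp(x)\le1+x+x^2$ on $[0,1]$ and $\log(1+x)\le x$, we obtain
$$V(\phi)\le F^*+E+\frac1\gamma\sum_cw_c^*a_c^2\le F^*+E+\frac{E^2}{\kappa}. \tag{10}$$
On the other hand, (5) gives
$$D^*_\epsilon\ge F^*+r(w^*). \tag{11}$$
Since $r(w^*)\le\mathcal E<\kappa$, we may apply (10) along a sequence in $\mathcal H$ with $E\to r(w^*)$. The terms linear in $r(w^*)$ cancel, leaving
$$P^*_\epsilon-D^*_\epsilon\le r(w^*)^2/\kappa\le\mathcal E^2/\kappa.$$
Lemma A.4 then gives (4). ∎

### A.4 Comments on Theorems 3.1 and 3.2

**An explicit bound on $\omega$.** Let $\beta=\min_c\max_ip_i(c)$. Applying (7) with a vertex as the first argument gives $g^w_c\ge\gamma\log(1/w_c)$. Hence $h(w)\ge\gamma\sum_cw_c\log(1/w_c)$ on $\Delta$, by continuity. Now use (8) with $v=p_i$, together with $R(p_i)\le\epsilon$ and $F^*\le\log C$. This gives $\gamma\sum_cp_i(c)\log(1/w^*_c)\le\log C+\epsilon$, and therefore
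$$\omega\ge\exp\Big(-\frac{\log C+\epsilon}{\gamma\beta}\Big).$$
So if every class is the majority on some client, $\kappa$ has a lower bound that is independent of $N$ and of the global imbalance ratio.

**Bounded losses.** Shen et al. (2022) assume a bounded loss, whereas a free bias makes our losses unbounded. However, deleting predictors with $\bar f>P^*_\epsilon+1$ preserves $P^*_\epsilon$ and cannot decrease $D^*_\epsilon$, so the gap bounds persist. If the outputs before the bias are uniformly bounded, the bounds therefore also hold with the bias confined to a large enough box, on which the loss is bounded.

### A.5 Proof of Theorem 3.3

**Lemma A.5** *For every predictor $\phi$, the bias problem has a KKT pair. Every KKT pair $(b,\lambda)$ satisfies $w(\lambda)>0$ and $\bar f(\phi+b)=V(\phi)$, and $w(\lambda)$ maximizes $F+r_\phi$ on $W$.*

*Proof.* The bias problem is feasible by Proposition 3.1, and its minimum is attained by compactness of sublevel sets. Its dual optimum is attained and its gap is zero. An optimal primal-dual pair is therefore a saddle point, and hence a KKT pair.

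Conversely, take a KKT pair and let $w=w(\lambda)$. Let $q$ be the softmax of $\phi+b$, and put $M_{ck}=\mathbb E_cq_k$. Stationarity reads $w^\top M=w^\top$. The matrix $M$ is stochastic with positive entries, so by the Perron–Frobenius theorem its left fixed vectors are multiples of one positive vector. Since $\sum_cw_c=1$, we get $w>0$.

The Lagrangian is then convex in the bias, so $b$ minimizes it. Complementary slackness gives
$$\bar f(\phi+b)=h(w)+r_\phi(w)-\epsilon\bar\lambda\le F(w)+r_\phi(w)\le V(\phi)\le\bar f(\phi+b).$$
Equality thus holds throughout. ∎

**Lemma A.6** *Let $\tilde r$ be $r_\phi$ or $r$, and suppose $\tilde r(w^*)\le\kappa/8$. If $w$ maximizes $F+\tilde r$ on $W$, then*
$$\rho:=\max_c|w_c/w_c^*-1|\le\frac{8\,\tilde r(w^*)}{3\kappa}\le\frac13 .$$

*Proof.* We have $\mathrm{KL}(w\|w^*)=\sum_cw^*_c\chi(w_c/w^*_c)$, where $\chi(y)=y\log y-y+1$. Here $\chi(1)=\chi'(1)=0$, and $\chi''\ge1/(1+\rho)$ on $(0,1+\rho]$. Combining this with (8), the optimality of $w$ and (6) gives
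$$\frac{\kappa\rho^2}{2(1+\rho)}\le\gamma\,\mathrm{KL}(w\|w^*)\le\tilde r(w)-\tilde r(w^*)\le\rho\,\tilde r(w^*).$$
So $\rho/(1+\rho)\le2\tilde r(w^*)/\kappa\le1/4$. Hence $1+\rho\le4/3$, and the claim follows. ∎

*Proof of Theorem 3.3(a).* Put $E_t=r_{\phi^t}(w^*)$ and $S=r(w^*)+\delta$. Since $\pi_{\min}\le1/2$, we have $S\le\mathcal E+\delta\le\kappa/16$. The first primal update gives $r_{\phi^1}(\pi)\le\mathcal E+\delta$, so $E_1\le\kappa/8$ by (6).

Suppose $E_t\le\kappa/8$, and let $w=w(\lambda^{t+1})$. Lemmas A.5 and A.6 give $\rho\le8E_t/(3\kappa)\le1/3$. The next primal update gives $r_{\phi^{t+1}}(w)\le r(w)+\delta$. Applying (6) twice,
$$E_{t+1}\le\frac{r(w)+\delta}{1-\rho}\le\frac{1+\rho}{1-\rho}\,S\le(1+3\rho)S\le\Big(1+\frac{8E_t}{\kappa}\Big)S .$$
By induction, $E_t\le2S\le\kappa/8$ for all $t\ge2$. Consequently $E_T\le S+16S^2/\kappa$ for $T\ge3$.

By Lemma A.5, the output is feasible and has objective $V(\phi^T)$. By (10) and (11),
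$$V(\phi^T)\le F^*+S+\frac{16S^2+4S^2}{\kappa}\le D^*_\epsilon+\delta+\frac{20(\mathcal E+\delta)^2}\kappa .\qquad∎$$

*Proof of Theorem 3.3(b).* The vector $w=w(\lambda)$ maximizes $F+r$, so $w_{\min}:=\min_cw_c\ge2\omega/3$ by Lemma A.6. The zero bias is optimal for $\phi$ at $w$. Lemma A.2 therefore gives $g(\phi)=g^w+a$, with $a\ge0$ and $w\cdot a=r(w)\le\mathcal E$. Hence
$$(p_i-\pi)\cdot a\le\mathcal E/w_{\min}.$$

Now increase $\lambda_i$ by $Nt$, for small $t>0$. This increases $\bar\lambda$ by $t$ and changes $w$ to $v=w+t(p_i-\pi)\ge(1-t/w_{\min})w$. By (7) and (6),
$$h(v)\ge h(w)+t(p_i-\pi)\cdot g^w-O(t^2),\qquad r(v)\ge(1-t/w_{\min})\,r(w).$$
The dual value cannot increase, so letting $t\to0$ gives $(p_i-\pi)\cdot g^w\le\epsilon+\mathcal E/w_{\min}$. Adding the two estimates,
$$f_i(\phi)-\bar f(\phi)\le\epsilon+2\mathcal E/w_{\min}\le\epsilon+3\mathcal E/\omega.\qquad∎$$

### A.6 Proof of Theorem 4.1

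**Parameters.** Choose $\alpha\in[\gamma_0,1]$ and $\nu\in[3\omega_0,1/4]$ with $\alpha\nu=\max\{3\gamma_0\omega_0,\ \xi^2/18\}$. Put
$$y=\frac{\xi^2}{18\alpha\nu}\in(0,1],\qquad\Lambda(u)=\log(1-\nu+\nu\exp u),\qquad E=\alpha\Lambda(y).$$
Since $\exp(y)-1\le2y$ and $\log\cosh u\ge u^2/2-u^4/12$,
$$E\le2\alpha\nu y=\xi^2/9\le\log\cosh(\xi/2). \tag{12}$$

**Data.** The classes are pairs $(j,\sigma)\in\{0,1\}\times\{\pm1\}$, and the input is $(Z,\tau,U)$. Here $\tau$ is a uniform sign and $U$ is uniform on $[0,1]$, each independent of everything else. The symbol $Z$ equals $j$ with probability $1-\alpha$ and $*$ otherwise. It is then replaced, with a small probability $\eta>0$, by a uniform element of $\{0,1,*\}$. Write $K_j(\cdot)>0$ for its law given $j$. Erasure multiplies relative entropy by $1-\alpha$, so data processing gives $\gamma\ge\alpha$.

**Clients.** Take $N\ge1/\nu$. Client 1 holds $j=1$ and the others hold $j=0$, always with $\sigma$ uniform. Let $s=\alpha\log\frac{1-\nu}\nu$ and $\epsilon=(1-1/N)s$.

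The set $W$ consists of the priors under which $\sigma$ is uniform given $j$. We identify such a prior with the mass $t\in[0,1]$ of $j=1$. Then $R(t)\ge s(t-1/N)$, with equality for $t\ge1/N$.

As $\eta\to0$, the Bayes risk $h(t)$ converges uniformly to $\log2$ plus $\alpha$ times the binary entropy of $t$. So $F-F^*$ converges uniformly to a function that is at most $-\alpha\,\mathrm{KL}(\mathrm{Ber}(t)\|\mathrm{Ber}(\nu))$, with equality for $t\ge1/N$. It follows that $\omega\to\nu/2>\omega_0$. For each $u\ge0$, the Gibbs formula also gives
$$\max_t\,[F(t)+\alpha ut]-F^*\to\alpha\Lambda(u), \tag{13}$$
because the Gibbs maximizer is at least $\nu\ge1/N$.

**Model class.** For $a_0,a_1\ge0$, define the bounded predictor
$$\phi^{(a_0,a_1)}_{j,\sigma}=\log K_j(Z)+\log\frac{1+\sigma\tau\sqrt{1-\exp(-2a_j)}}2 .$$
For $0<t<1$, adding the log-prior as a bias makes the mean softmax equal to the prior, so this bias is optimal. The resulting softmax has the correct posterior for $j$, and its excess loss on $\sigma$ is $a_j$. The excess risk is therefore $(1-t)a_0+ta_1$, and this remains an upper bound at the endpoints.

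Let $A=\phi^{(0,\alpha y)}$ and $B=\phi^{(E,E)}$. Let $\mathcal H$ consist of all bounded predictors with
$$V(\phi)\ge\min\{V(A),V(B)\}.$$
This class has a free bias and contains $A$ and $B$. By (5) and (13), $V(B)=F^*+E$ and $V(A)-F^*\to E$. Hence $P^*_\epsilon-F^*\to E$.

**The gap.** Since $r\le(r_A+r_B)/2$, equations (5) and (13) give
$$\limsup_{\eta\to0}\,(D^*_\epsilon-F^*)\le E/2+\alpha\Lambda(y/2).$$
On $[0,1]$ we have $\Lambda'\in[\nu,1/2]$, so $\Lambda''=\Lambda'(1-\Lambda')\ge3\nu/4$. Therefore
$$\liminf_{\eta\to0}\,(P^*_\epsilon-D^*_\epsilon)\ge\alpha\Big[\frac{\Lambda(y)}2-\Lambda\Big(\frac y2\Big)\Big]\ge\frac{3\alpha\nu y^2}{32}=\frac{\xi^4}{3456\,\alpha\nu}\ge\frac1{162}\min\Big\{\frac{\xi^2}8,\frac{\xi^4}{64\gamma_0\omega_0}\Big\}.$$
A sufficiently small $\eta$ gives the stated bound.

**Approximation.** Let $\phi$ be any bounded predictor, and let $\psi_{j,\sigma}=\xi\sigma\tau/2$, so that $\|\psi\|=\xi$ everywhere. We show that one of $\phi\pm\psi$ lies in $\mathcal H$.

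Let $b^\pm$ be optimal biases for $\phi\pm\psi$ at $w^*$. For the predictor $\phi\pm\psi+b^\pm$, let $d^\pm_j(x)$ be the logit of $(j,+1)$ minus the logit of $(j,-1)$. Then $d^+_j-d^-_j=2\xi\tau+k_j$ for constants $k_j$.

Under $w^*$, the sign $\sigma$ is uniform given $(x,j)$. The chain rule thus gives $r_{\phi\pm\psi}(w^*)\ge\mathbb E\log\cosh(d_j^\pm/2)$, with the expectation over $(x,j)$. Since $\log\cosh$ is even and convex,
$$\frac{r_{\phi+\psi}(w^*)+r_{\phi-\psi}(w^*)}2\ge\mathbb E\log\cosh\Big(\frac{\xi\tau}2+\frac{k_j}4\Big)\ge\log\cosh\frac\xi2 .$$
By (5) and (12), one of $\phi\pm\psi$ has $V\ge F^*+E=V(B)$, and so it belongs to $\mathcal H$. ∎

### A.7 Proof of Proposition 4.1

(a) The classes are $(j,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, and the input reveals the class. There is one client per class, and $\epsilon=0$, so feasibility means that all class losses are equal.

On an input of class $(j,\sigma)$, let $\phi^k$ give the logit $M+\xi1_{j=k}$ to $(j,-\sigma)$ and the logit $0$ to every other class. Let $\mathcal H$ consist of all bias shifts of $\phi^1,\dots,\phi^n$. It approximates its convex hull uniformly within $\xi$.

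For every bias $b$,
$$g_{k,+1}(\phi^k+b)+g_{k,-1}(\phi^k+b)\ge2(M+\xi),$$
so $P^*_0\ge M+\xi$. A uniformly random $\phi^k$ has equal average class losses, of size $M+\xi/n+o(1)$ as $M\to\infty$. This is an upper bound on $D_0^*$. Letting $M\to\infty$ and then $n\to\infty$ gives gaps that tend to $\xi$.

(b) Let $C=2$, and let $Q_1=Q_2$ be uniform on $[0,1]$. One client holds class 1, nine clients hold class 2, and $\epsilon=9/20$. Put $u(\phi)=\mathbb E[\phi_2-\phi_1]=g_1(\phi)-g_2(\phi)$. The constraints say that $-9/2\le u\le1/2$.

By Jensen's inequality, $\bar f\ge G(u):=\log(1+\exp u)-0.9u$, with equality for constant predictors. Also $G'\le-1/5$ on $(-\infty,0.7]$.

Let $\mathcal H$ consist of the bounded predictors with $|u-1/2|\ge\xi$. Every bounded predictor can be moved into $\mathcal H$ by shifting one logit by at most $\xi$. Feasible members of $\mathcal H$ have $u\le1/2-\xi$, so $P^*_\epsilon\ge G(1/2-\xi)$. An equal mixture of constant predictors with $u=1/2\pm\xi$ is feasible on average. Therefore
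$$P^*_\epsilon-D^*_\epsilon\ge\tfrac12\big[G(\tfrac12-\xi)-G(\tfrac12+\xi)\big]\ge\xi/5.\qquad∎$$
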